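\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{algo}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bd}{\beta^{\dag}}
\newcommand{\Ad}{A^{\dag}}
\newcommand{\lu}{\lambda_u}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\supp}{\operatorname{supp}}

\begin{document}

\title{Optimality of SNAP: exact signal thresholds under mutual coherence
with few and with many matrix-vector products}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
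We determine how weak a $T$-sparse signal can be if its signs are to be recovered
on every $n\times p$ design whose mutual coherence $\nu$ satisfies $T\nu\le c<1/2$.
Let $\lu=\sigma\sqrt{2\log(p)/n}$. For $c=1/4$, Huang, Jiao, Lu, Shi and Yang proved
that their pathwise semismooth Newton algorithm SNAP succeeds when the nonzero
coefficients exceed $78\lu$ in magnitude. We show that the best constant depends on
how often the design matrix is used. Suppose that $\log p\ll T\le p^{o(1)}$ and
$n\gg T^2\log p$. For randomized algorithms that make $o(T\log p)$ matrix-vector
products and read $p^{o(1)}$ columns, the threshold is exactly $\lu/(1-2c)$.
SNAP attains it with one Newton step per knot. Below it, every such algorithm misses
all the relevant variables on some design. This lower bound needs no complexity
assumption, and it also holds for multi-pass algorithms with limited memory.
With $\omega(T\log p)$ products the threshold drops to $\lu$, its value for
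orthogonal designs, for every $c<1/2$.
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification} 62J05, 62J07, 68Q17

\section{Introduction}

This paper concerns the smallest signal for which an inexpensive algorithm can be
sign consistent. The data follow the model
\begin{equation}\label{model}
y=X\bd+\eta,\qquad \eta\sim N(0,\sigma^2I_n),
\end{equation}
where the columns $X_j$ of $X\in\R^{n\times p}$ have length $\sqrt n$ and $\bd$ has at
most $T$ nonzero entries. Put $\nu=\max_{i\ne j}|X_i'X_j|/n$ and
$\lu=\sigma\sqrt{2\log(p)/n}$. Let $|\bd|_{\min}$ be the smallest magnitude of a nonzero
entry of $\bd$.

\citet{snap} introduced SNAP, which applies semismooth Newton steps to the LASSO along a
geometric grid of penalties. Each step reads the columns in an active set and
multiplies one residual by $X'$. Their Theorem~4.1 is a statistical guarantee for the
computed iterates. If $T\nu\le1/4$ and $|\bd|_{\min}\ge78\lu$, then with high probability
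SNAP finds $\sgn(\bd)$ after finitely many steps.

The order $\lu$ is necessary even for orthogonal designs, so the room for improvement
lies in the constant and in its dependence on $T\nu$. Since the guarantee is about
an algorithm, there are two questions. What is the best constant for algorithms that
use $X$ about as sparingly as SNAP does? What is the best constant for all algorithms?
We answer both, and the answers differ.

\subsection{Contributions}

Fix $c\in(0,1/2)$ and consider the regime of the abstract. Let $a^*(q)$ be the infimum
of the constants $a$ for which $q$ products with $X'$ and $p^{o(1)}$ column reads give
sign consistency under $T\nu\le c$ and $|\bd|_{\min}\ge a\lu$. We prove that
\begin{equation}\label{main}
a^*(q)=\frac1{1-2c}\quad\text{if }\log p\ll q\ll T\log p,
\qquad
a^*(q)=1\quad\text{if }q\gg T\log p.
\end{equation}
Corollary~\ref{cor} is the precise statement. At $c=1/4$, the constant $78$ can thus be
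replaced asymptotically by any number above $2$. No algorithm in the first range
of \eqref{main} goes below $2$, although any number above $1$ is statistically sufficient.

The main result is the lower bound, Theorem~\ref{lower}. It allows unlimited
computation and gives an explicit tradeoff among signal strength, products and memory.
Theorem~\ref{snapthm} shows that SNAP matches it.

Our second result, Theorem~\ref{many}, shows that the factor $1/(1-2c)$ is not a
statistical necessity. When $T\gg\log p$, the exact recovery threshold of orthogonal
designs is attained on every design with $T\nu\le c$, for every support and sign
pattern. Best subset selection does not have this property (Section~\ref{sec:conn}).

\subsection{Related work}

\citet{lounici} proved sign consistency of the thresholded LASSO under a coherence
condition. For arbitrary incoherent designs, the best earlier constant known to us is
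that of orthogonal matching pursuit (OMP), which succeeds when $|\bd|_{\min}$ exceeds
$2\lu/(1-(2T-1)\nu)$; see \citet[Theorem~4]{benhaim} and \citet{caiwang}.
\citet{jiao} analyzed iterative thresholding with continuation under $T\nu<1/2$.
Our proof of Theorem~\ref{snapthm} is a modest refinement of theirs, which treats the noise
on and off the support separately. Identifiability can fail when $(2T-1)\nu=1$
\citep{cwx}, so $c$ cannot exceed $1/2$. These papers do not show whether a factor like
$1/(1-2c)$ is needed under Gaussian noise.

Sharp recovery thresholds are known for the sequence model \citep{bnst}.
\citet{nt} treat independent Gaussian designs. \citet{jzz} treat random signals with
sparse Gram matrices, and stress the signal cancellation that also drives our
construction. \citet{cltz} separate oblivious and adaptive models of variable selection.

Polynomial-time lower bounds for sparse regression rest on complexity assumptions
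\citep{zwj}. Closest to our construction, \citet{kkmr} and \citet{bdt} use a negatively
spiked covariance to obtain conditional lower bounds on the sample size needed for prediction.
Unconditional bounds are known for first order methods with boundedly many iterations on
independent designs \citep{cmw}, for matrix-vector queries in PCA and least squares
\citep{sar,bhsw}, and for regression and planted problems with limited memory
\citep{sd,ghps}. To our knowledge, none of them gives a signal threshold under mutual
coherence.

We borrow several tools. The lower bound uses the rotation argument of \citet{bhsw}, a
truncated second moment as in \citet{bi}, and the product structure of multiparty
protocols as in \citet{bjks}. Theorem~\ref{many} uses Maurey's sampling argument
\citep{pisier} in the enumerative form of \citet{barman}, together with data splitting by added
noise \citep{ry}.

\subsection{Notation}

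From now on we replace $(X,y,\bd)$ by $(X/\sqrt n,\,y/\sigma,\,\sqrt n\bd/\sigma)$. Thus the
columns have unit length, $\sigma=1$ and $\lu=\sqrt{2\log p}$. We write
\[
\lambda_{\rm s}=\sqrt{2\log T},\quad G=X'X,\quad E=G-I,\quad \xi=X'\eta,\quad \Ad=\supp(\bd).
\]
The indicator vector of a set $S$ is $\one_S$, and $e_j$ is the $j$th basis vector.
Hard thresholding $H_\tau$ sets to zero the entries of magnitude at most $\tau$.
Limits are taken as $p\to\infty$. ``With high probability'' means with probability tending
to one, uniformly over the designs and signals in question.

\subsection{Organization}

Section~\ref{sec:model} describes SNAP and the model of computation.
Section~\ref{sec:lower} presents the lower bound, and Section~\ref{sec:upper} the two
matching algorithms. Section~\ref{sec:conn} relates the results to other methods, and
Section~\ref{sec:end} lists open questions. Background and proofs are in the appendices.

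\section{SNAP and the model of computation}\label{sec:model}

\subsection{The SNAP iteration}

Let $d=X'(y-X\beta)$. The Newton update with penalty $\lambda$ and shift
$\bar\lambda\in[0,\lambda)$ replaces $\beta$ by $\beta^+$, where
\begin{equation}\label{update}
A=\{j:|\beta_j+d_j|>\lambda\},\quad \beta^+_{A^c}=0,\quad
\beta^+_A=G_{AA}^{-1}\big(X_A'y-(\lambda-\bar\lambda)\sgn(\beta_A+d_A)\big).
\end{equation}
SNAP starts from $\beta=0$ and visits the knots $\lambda_t=\gamma^t\|X'y\|_\infty$,
$t=0,\dots,N$. At knot $t$ it makes at least one and at most $K$ updates with shift
$\bar\lambda_t$. We stop at the last knot with $\lambda_N\ge\lambda_*$, for a given level
$\lambda_*$, and return $0$ if there is no such knot.

\subsection{Access to the design}

\begin{definition}
A \emph{$(q,M)$-procedure} knows $y$ and the parameters of the problem. It may randomize
and perform any measurable computation. It accesses $X$ only by the following operations,
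each chosen on the basis of everything seen so far.
\begin{itemize}
\item A \emph{product} returns $X'u$ exactly, for a chosen $u\in\R^n$.
\item A \emph{read} returns a chosen column $X_j$ exactly. It costs $1$.
\item A \emph{scan} passes over the columns with a register of $k$ bits. For chosen maps
$F_j:\{0,1\}^k\times\R^n\to\{0,1\}^k$, it sets $s_0=0$ and $s_j=F_j(s_{j-1},X_j)$, and
returns $s_p$. It costs $k$.
\end{itemize}
The procedure makes at most $q$ products, and its reads and scans cost at most $M$ in total.
\end{definition}

\begin{remark}\label{rem:scan}
An update \eqref{update} takes one product and $|A|$ reads. The product can also be replaced
by two scans, of which the first counts $A$ and the second lists $A$ with its signs. The update then costs
$O((1+|A|)\log p)$, and a product is needed only to find $\lambda_0$. Hence any run of SNAP with
$p^{o(1)}$ updates and active sets of size $p^{o(1)}$ is a $(1,p^{o(1)})$-procedure.
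\end{remark}

We use the following conditions, in which $c\in(0,1/2)$ and $a>0$ are constants.
\begin{itemize}
\item[(A1)] $\|\bd\|_0\le T$ and $T\nu\le c$.
\item[(A2)] $|\bd|_{\min}\ge a\lu$.
\item[(A3)] $T\to\infty$, $\log T=o(\log p)$ and $n/(T^2\log p)\to\infty$.
\end{itemize}
Under (A3), $\lu$ is the exact threshold for orthogonal designs, and a Gaussian random
design satisfies the coherence bound in (A1). An example is $\log p=n^{1/10}$ and $T=n^{1/5}$.

\section{The lower bound}\label{sec:lower}

\subsection{A tradeoff among signal, products and memory}

Let $\psi(c)=-c-\frac12\log(1-2c)$, which is positive.

\begin{theorem}\label{lower}
Assume (A3), and let $\kappa,\rho\ge0$ satisfy
\begin{equation}\label{trade}
a^2(1-2c)^2+\kappa\,\psi(c)+\rho<1 .
\end{equation}
Let $q\le(\kappa+o(1))T\log p$ and $M\le p^{\rho+o(1)}$. For every $(q,M)$-procedure that
returns a set $\hat A$ of at most $M$ indices, there is a pair $(X,\bd)$ satisfying (A1), (A2),
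$\|\bd\|_0=T$ and $\|\bd\|_\infty\le2a\lu$ for which
\[
\Pb(\hat A\cap\Ad\ne\emptyset)\to0 .
\]
\end{theorem}

If $a(1-2c)<1$, then \eqref{trade} holds for some positive $\kappa$ and $\rho$. In that case even a
list of $p^\rho$ candidates contains no relevant variable.

\subsection{The hard designs}\label{sec:hard}

Take $c_0\in(0,c)$, $b\in(a,2a)$ and $\rho'\in(\rho,1)$, close to $c$, $a$ and $\rho$. Put
\[
\nu_0=c_0/T,\qquad n_0=n-1,\qquad Q=\lceil p^{\rho'}\rceil,\qquad m=\lfloor p/(TQ)\rfloor .
\]
Cut the first $TQm$ indices into $T$ consecutive \emph{blocks}, and each block into $Q$
\emph{cells} of $m$ indices. \emph{Group} $l$ is the union of the $l$th cells of all blocks.
The remaining indices join the last block and belong to no group. A \emph{transversal} of a
group is a set with one index in each of its $T$ cells.

Choose a group uniformly, and then a transversal $S$ of it uniformly. Let $\Sigma$ agree with
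$I_p$, except that $\Sigma_{ij}=-2\nu_0$ for distinct $i,j\in S$. Its smallest eigenvalue is
$\theta=1+2\nu_0-2c_0>0$, with eigenvector $\one_S$. Let $W\in\R^{n_0\times p}$ have
independent $N(0,\Sigma)$ rows and columns $W_j$. Set
\begin{equation}\label{hard}
X_j=\begin{pmatrix}\sqrt{\nu_0}\\ \sqrt{1-\nu_0}\,W_j/\|W_j\|_2\end{pmatrix},
\qquad
\bd_j=\frac{b\lu\|W_j\|_2}{\sqrt{n_0(1-\nu_0)}}\,1\{j\in S\}.
\end{equation}

Two relevant columns have correlation about $-\nu_0$, and any other pair has correlation about
$+\nu_0$. So $X_j'y$ is centered near $(1-c)a\lu$ on the support and near $ca\lu$ off it.
The difference is $(1-2c)a\lu$, which explains the first term of \eqref{trade}. The second
term measures what the products reveal about the negative correlations. The third
arises because reads and scans have to be spread over $Q$ groups.

\section{Matching upper bounds}\label{sec:upper}

\subsection{SNAP attains the threshold for few products}

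\begin{theorem}\label{snapthm}
Assume (A1), (A3) and $a(1-2c)>1$. There are $\gamma\in(0,1)$ and $\ell>0$, depending only on
$(a,c)$, with the following property. For $\lambda_*=\ell\lu$, any $K\ge1$ and any shifts, with
high probability all active sets of SNAP lie in $\Ad$, the number of knots is
$O(\log(2+\|\bd\|_\infty/\lu))$, and the output satisfies
\begin{equation}\label{sup}
\|\hat\beta-\bd\|_\infty<a\lu .
\end{equation}
If also $\bd\ne0$ satisfies (A2), then with high probability
\[
\sgn(\hat\beta)=\sgn(\bd)\quad\text{and}\quad
\|\hat\beta-\bd\|_\infty\le\frac{\lambda_N-\bar\lambda_N+\lambda_{\rm s}}{1-c}.
\]
\end{theorem}

\begin{remark}
The bound \eqref{sup} does not use (A2). By Theorem~\ref{lower}, its constant is optimal
among $(o(T\log p),p^{o(1)})$-procedures whose estimates have $p^{o(1)}$ nonzero entries.
Under (A2), a final shift with $\lambda_N-\bar\lambda_N=o(\lu)$ gives an error of $o(\lu)$.
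The corresponding nonasymptotic bound of \citet{snap} is $\frac{23}{6}\lu$.
\end{remark}

\subsection{The threshold for many products}

The vector that SNAP thresholds is
\begin{equation}\label{ident}
\beta+X'(y-X\beta)=\bd+E(\bd-\beta)+\xi .
\end{equation}
The factor $1/(1-2c)$ comes from the middle term. The next algorithm guesses this term
from a short list and selects a guess using independent noise.

Let $a>1$, $\varepsilon=\min(a-1,1)/5$ and $\tau=(1+2\varepsilon)\lu$. Define $\delta>0$ by
$\sqrt{1+\delta^2}=1+\varepsilon$. The constants $C_0,C_1\ge1$ and the tuning in Step~2
depend only on $(a,c)$, and are specified in the proof.

\begin{algo}[SNAP followed by a correction of the interference]\label{alg}\leavevmode
\begin{enumerate}
\item Draw $g\sim N(0,I_n)$. Put $y^{(1)}=y+\delta g$ and $y^{(2)}=y-g/\delta$.
\item Run SNAP on $y^{(1)}$ with $K=1$. Let $\tilde\beta$ be its output and
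$\tilde d=X'(y^{(1)}-X\tilde\beta)$.
\item Draw $\Gamma\in\R^{q\times n}$ with independent $N(0,1/q)$ entries. Compute $\Gamma X$
by $q$ products, and put $\hat G=(\Gamma X)'\Gamma X$.
\item Let $k=\lceil C_1(1+T^2/q)\log p\rceil$ and $\Lambda=C_0T\lu$. For each average $f$ of $k$
vectors from $\{0,\pm\Lambda e_1,\dots,\pm\Lambda e_p\}$, with repetitions allowed, form
\[
\beta(f)=H_\tau\big(\tilde\beta+\tilde d-(\hat G-I)f\big).
\]
Keep $\beta(f)$ if $\|\beta(f)\|_0\le T$ and $\|\beta(f)-\tilde\beta\|_2\le2C_0\sqrt T\lu$.
\item Among the vectors kept, let $\check\beta$ minimize
\[
V(\beta)=(\beta-\tilde\beta)'\hat G(\beta-\tilde\beta)
-2(\beta-\tilde\beta)'X'(y^{(2)}-X\tilde\beta).
\]
If none was kept, put $\check\beta=0$.
\item Return $\hat\beta=H_\tau\big(\check\beta+X'(y-X\check\beta)\big)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{many}
Let $T/\log p\to\infty$, $q/(T\log p)\to\infty$ and $a>1$. Assume (A1) and
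$|\bd|_{\min}\ge a\lu+\lambda_{\rm s}$. With high probability, Algorithm~\ref{alg} returns
$\hat\beta$ with $\sgn(\hat\beta)=\sgn(\bd)$. Beyond the run of SNAP, it uses $q+2$ products and
at most $T$ reads. The same conclusion holds with $\hat G=G$ and $k=\lceil C_1\log p\rceil$,
in which case Steps 3 to 6 take $np^{O(\log p)}$ arithmetic operations.
\end{theorem}

Condition (A3) is not assumed here, so $T$ may be a power of $p$. For $T\le p/2$, the level
$\lu+\lambda_{\rm s}$ is to first order the exact recovery threshold of the sequence model
\citep{bnst}.

\begin{corollary}\label{cor}
Assume (A3) and $T/\log p\to\infty$. Let $a^*(q)$ be the infimum of the constants $a$ for which
some $(q,p^{o(1)})$-procedure recovers $\sgn(\bd)$ with high probability under (A1), (A2) and
$\|\bd\|_\infty\le p\lu$. Then \eqref{main} holds, whether or not scans are allowed.
\end{corollary}

\section{Connections with greedy methods, first order methods and best subset selection}
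\label{sec:conn}

A step of OMP takes one product and one read. Theorem~\ref{lower} therefore shows that
the factor $1/(1-2c)$ in its known guarantees is necessary. The same applies to any screening
rule that uses $o(T\log p)$ products and $p^{o(1)}$ reads to retain $p^{o(1)}$ variables,
however the reduced problem is solved. By Remark~\ref{rem:scan}, SNAP cannot remove the factor
by a finer grid, other shifts or more inner iterations, as long as the number of updates and
the active sets are of size $p^{o(1)}$.

First order methods also form $Xv$ for dense $v$. A scan with $O(n(k+\log p))$ bits computes
each entry of $Xv$ to within $2^{-k}\|v\|_\infty$. If $n=p^{o(1)}$, the lower bound thus covers
all methods that make $o(T\log p)$ products with $X$ and $X'$, when those with $X$ are
accumulated to $p^{o(1)}$ digits. For larger $n$, apply the theorem with
$\lceil T^3\log p\rceil$ rows and append zero rows.

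Best subset selection does not attain the threshold of Theorem~\ref{many}, even when $T$ is known.
To see this, assume (A3) and $n\ge p$, and let $\bd=a\lu\one_{\Ad}$ with $|\Ad|=T$. Let the off-diagonal
entries of $G$ be $-c/T$ within $\Ad$ and $c/T$ elsewhere. This is a Gram matrix for large
$T$, since $G\succeq(1-2c-c/T)I$. The $\xi_j$ with $j\notin\Ad$ are equicorrelated with
correlation tending to zero, so the $T$ largest of them are $(1+o_P(1))\lu$. If $J$ is the set of
their indices, then
\[
\|y-a\lu X\one_J\|_2^2-\|\eta\|_2^2=2aT\lu^2\big(a(1-c)-1+o_P(1)\big).
\]
The residual sum of squares on $\Ad$ is $\|\eta\|_2^2-O_P(T)$. So $J$ fits better than $\Ad$
whenever $a<1/(1-c)$.

\section{Concluding remarks}\label{sec:end}

Under mutual coherence, SNAP has the optimal constant among algorithms that use $X$
sparingly, and $T\log p$ is the order of the number of products needed to improve on it.
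Theorem~\ref{lower} concerns access to $X$ rather than running time: on the designs
\eqref{hard}, the full Gram matrix reveals the support. We do not know whether a
polynomial-time algorithm can beat $\lu/(1-2c)$ on all designs satisfying (A1). We also leave
open the exact threshold when $q$ is a constant multiple of $T\log p$, and the threshold for few
products when $T$ is a power of $p$.

\appendix
\section*{Appendices}

\section{Background}

We use the following standard facts.
\begin{itemize}
\item[(F1)] For every $h$, $\|Eh\|_\infty\le\nu\|h\|_1$ and
$\big|\|Xh\|_2^2-\|h\|_2^2\big|\le\nu\|h\|_0\|h\|_2^2$.
\item[(F2)] The largest magnitude among $k\ge2$ standard normal variables, with any dependence,
exceeds $\sqrt{2\log k}$ with probability at most $(\pi\log k)^{-1/2}$.
\item[(F3)] Let $U_1,U_2$ be jointly normal and standard. With probability at least $1-p^{-3}$, the
average of $k\ge\log p$ independent copies of $U_1U_2$ is within $C\sqrt{\log(p)/k}$ of its mean
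(Bernstein's inequality). Also $\Pb(|\chi^2_D-D|>2\sqrt{Dx}+2x)\le2e^{-x}$ \citep{lm}.
\item[(F4)] For $s\le q$, the singular values of a $q\times s$ matrix with independent
$N(0,1/q)$ entries are within $\sqrt{s/q}+x$ of $1$ with probability at least
$1-2e^{-qx^2/2}$ \citep{ds}.
\item[(F5)] Condition a product probability measure on an event of probability $\alpha>0$. Let
$\varphi_j$ be the density of the new $j$th marginal with respect to the old one, and let
$I_j=\int\varphi_j\log\varphi_j$. Then $\sum_jI_j\le\log(1/\alpha)$ by superadditivity of relative
entropy, and $\int(1-\varphi_j)_+\le\sqrt{I_j}$ by Pinsker's inequality.
\end{itemize}

\section{Proofs}

\subsection*{Preparation for Theorem \ref{lower}}

For $\omega>0$ and $0<x<1+1/\omega$, define
\[
\phi(x)=-\tfrac12\log x-\tfrac1{2\omega}\log\big(1+\omega(1-x)\big).
\]
This function is convex with $\phi(1)=\phi'(1)=0$, and $\phi(1-2c)\to\psi(c)$ as $\omega\to0$.
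By \eqref{trade}, we can fix $\omega$ and the constants of Section~\ref{sec:hard} so that
\begin{equation}\label{J}
J:=(1+\omega)b^2(1-2c_0)^2+\kappa\,\phi(1-2c_0)<1-\rho' .
\end{equation}
Note that $m=p^{1-\rho'-o(1)}$ and $q=o(n)$.

We first condition on the response. Write $y=(y_0,\bar y')'$ and $\eta=(\eta_0,\bar\eta')'$.
By \eqref{hard},
\[
y_0=b\lu\sqrt{\frac{\nu_0}{1-\nu_0}}\sum_{j\in S}\frac{\|W_j\|_2}{\sqrt{n_0}}+\eta_0,
\qquad
\bar y=\frac{b\lu}{\sqrt{n_0}}W\one_S+\bar\eta .
\]
We have $\E\big|\|W_j\|_2/\sqrt{n_0}-1\big|\le\sqrt{2/n_0}$. Replacing the sum in $y_0$ by $T$
therefore changes the law of $(S,W,y)$ by $O(\sqrt{T\log(p)/n})=o(1)$ in total variation.
We make this replacement, after which $y_0$ is independent of $(S,W,\bar y)$.

For every $S$, the law of $\bar y$ is $N(0,vI)$ with $v=1+b^2\lu^2T\theta/n_0\to1$. So $S$ is
independent of $y$. Given $(S,y)$, the rows of $W$ are independent and normal. Row $i$ has mean
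$\bar y_ib\lu\theta\one_S/(v\sqrt{n_0})$ and covariance
\[
\bar\Sigma=\Sigma-\zeta\one_S\one_S',\qquad
\zeta=\frac{b^2\lu^2\theta^2}{vn_0}=O\Big(\frac{\log p}{n}\Big)=o(T^{-2}).
\]
Choose coordinates in $\R^{n_0}$ in which $\bar y$ is a positive multiple of $e_1$. Then the
first row has mean $\mu\one_S$, where $\mu=b\lu\theta\|\bar y\|_2/(v\sqrt{n_0})$, and the other
rows are centered. Call this law of $W$ by the name $\Pb_S$, and let $\Pb_0$ be the law with
independent $N(0,1)$ entries.

We fix any $y$ with $\big|\|\bar y\|_2/\sqrt{vn_0}-1\big|\le n_0^{-1/4}$, which excludes an event
of probability $o(1)$. Then $\mu=(1+o(1))b(1-2c_0)\lu$. All estimates below are uniform in such $y$.

Let $D=n_0-q-1$. For $w\in\R^{n_0}$, let $Z(w)$ consist of the first $q+1$ coordinates of $w$ and
the squared length of the last $D$. Let $R(w)$ be the direction of the last $D$ coordinates.
For $U\subseteq S$, let $L_U$ be the likelihood ratio of $(Z(W_j))_{j\in U}$ under $\Pb_S$ against
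$\Pb_0$. It is the same for all transversals $S\supseteq U$.

We need two lemmas. The first shows that the data $Z(W_j)$ do not reveal which group was chosen.
The second shows that adaptive products give no more than these data.

\begin{lemma}\label{lem:group}
Let $L=m^{-T}\sum_SL_S$, where $S$ runs over the transversals of one group. Then
$\epsilon_p:=\E_0|L-1|\to0$.
\end{lemma}

\begin{proof}
Let $\Omega_S$ be the event that $L_U\le(m/T^2)^{|U|}$ for all nonempty $U\subseteq S$. We first
show that $\Pb_S(\Omega_S)\to1$.

Let $|U|=k$ and put $x_i=1+2\nu_0-i(2\nu_0+\zeta)$. The matrix $\bar\Sigma_{UU}$ has the
eigenvalue $x_k\le1$ on the constant vector and $x_0$ on its orthogonal complement. Also
$x_T\to1-2c_0$. By independence of the rows, $L_U=L_U^{(1)}L_U^{(2)}$, where the first factor comes
from the first $q+1$ rows and the second from the squared lengths.

A Gaussian integral gives
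\[
\frac1\omega\log\E_S\big(L_U^{(1)}\big)^\omega
=(q+1)\big[(k-1)\phi(x_0)+\phi(x_k)\big]+\frac{(1+\omega)k\mu^2}{2(1+\omega(1-x_k))}.
\]
Here $\phi(x_0)=O(T^{-2})$, and convexity gives $\phi(x_k)\le\phi(x_0)+(k/T)\phi(x_T)$. So the
right side is at most $k(J+o(1))\log p$, uniformly in $k$. Fix $J'\in(J,1-\rho')$, as
\eqref{J} permits. By Markov's inequality and a union bound, for large $p$,
\begin{equation}\label{first}
\Pb_S\big(L_U^{(1)}>p^{J'|U|}\text{ for some }U\ne\emptyset\big)
\le\big(1+p^{-\omega(J'-J)/2}\big)^T-1\to0 .
\end{equation}

Next let $r_j$ be the squared lengths, $g$ the $\chi^2_D$ density, and $g_*=g(D-2)$ its maximum.
Since $\bar\Sigma_{UU}\succeq x_TI$, the last $D$ rows of $W_U$ are distributed as $\sqrt{x_T}$
times a standard Gaussian matrix plus an independent matrix. Given the latter, the variables $r_j/x_T$ are
independent and noncentral $\chi^2_D$. Their densities are mixtures of $g$ and its convolutions
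with other densities, and so are at most $g_*$. Hence
\[
L_U^{(2)}\le\prod_{j\in U}\frac{g_*}{x_T\,g(r_j)} .
\]
Under $\Pb_S$ we have $r_j/(1-\zeta)\sim\chi^2_D$ for $j\in S$. By (F3), with high probability
\[
\max_{j\in S}|r_j-D+2|=O\big(\sqrt{D\log T}+\log p\big)=o\big(\sqrt{D\log p}\big)=o(D).
\]
The inequality $\log(1+x)\ge x-x^2$ for $|x|\le1/2$ then gives
\[
\log\frac{g_*}{g(r_j)}\le\frac{(r_j-D+2)^2}{2(D-2)}=o(\log p).
\]
So $L_U^{(2)}\le p^{o(1)|U|}$ for all $U\subseteq S$ simultaneously. Together with \eqref{first} and
$m/T^2=p^{1-\rho'-o(1)}$, this proves $\Pb_S(\Omega_S)\to1$.

Now let $\tilde L=m^{-T}\sum_SL_S1_{\Omega_S}$. Then $\E_0\tilde L\to1$ and
$\E_0|L-\tilde L|\to0$. For two transversals with $S\cap S'=U$, integrating out the columns
outside $U$ gives
\[
\E_0\big[L_S1_{\Omega_S}L_{S'}1_{\Omega_{S'}}\big]
\le\E_0\big[L_U^2\,1\{L_U\le(m/T^2)^{|U|}\}\big]\le(m/T^2)^{|U|},
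\]
where $L_\emptyset=1$. The overlap of two independent uniform transversals is
$\mathrm{Bin}(T,1/m)$. Hence $\E_0\tilde L^2\le(1+T^{-2})^T\to1$, and the lemma follows.
\end{proof}

\begin{lemma}\label{lem:rot}
Let $u_1=e_1,u_2,\dots,u_{q+1}$ be orthonormal, where $u_{k+1}$ is a function of the column
lengths of a matrix $W$ and of $W'u_1,\dots,W'u_k$. There is an orthogonal matrix $O$ with first
columns $u_1,\dots,u_{q+1}$, which is a function of the column lengths and $W'u_1,\dots,W'u_q$,
with the following property. Whenever the law of $W$ is invariant under left multiplication by
orthogonal matrices fixing $e_1$, the matrix $O'W$ has the same law as $W$.
\end{lemma}

\begin{proof}
Put $O_1=I$. Suppose that $O_k$ has been constructed, with first columns $u_1,\dots,u_k$, and that
$Y=O_k'W$ has the law of $W$. The vector $O_k'u_{k+1}$ is a function of the column lengths and the
first $k$ rows of $Y$. As a measurable function of the same data, choose an orthogonal matrix
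$P(Y)$ that fixes $e_1,\dots,e_k$ and maps $e_{k+1}$ to this vector.

Let $H$ be independent of $Y$ and Haar distributed on the orthogonal matrices fixing
$e_1,\dots,e_k$. Then $P(HY)=P(Y)$, so
\[
P(Y)'Y\overset{d}{=}P(Y)'HY\overset{d}{=}HY\overset{d}{=}Y .
\]
Put $O_{k+1}=O_kP(Y)$, and finally $O=O_{q+1}$.
\end{proof}

\subsection*{Proof of Theorem \ref{lower}}

By (F3), $W_i'W_j/n_0=\Sigma_{ij}+o(1/T)$ for all $i,j$ with high probability. On this event,
$|X_i'X_j|=\nu_0+o(1/T)$ for $i\ne j$, and $\bd_j=(1+o(1))b\lu$ for $j\in S$. So the random pair
\eqref{hard} has all the stated properties with high probability. It therefore suffices to show that
$\Pb(\hat A\cap S\ne\emptyset)\to0$ for this random pair.

Fix $y$ as above and fix the internal randomness of the procedure. Let the procedure finish by
reading the columns in $\hat A$, which raises its cost to at most $2M$. We show that it reads a
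column of the chosen group with probability $o(1)$.

\emph{Step 1: records.}
The \emph{record} of a run is a pair $\pi=(\mathcal R,s)$. Here $\mathcal R$ is the set of groups
from which a column is read. The string $s$ lists, for all scans, the register contents at the
ends of the $T$ blocks, and is padded with zeros to length $2TM$. There are at most $e^B$ records,
where $B=2M(T+\log(Q+1))$. Since $\rho'>\rho$,
\begin{equation}\label{small}
TB/Q\to0 .
\end{equation}

Fix a record $\pi$. Call a column \emph{hidden} if it belongs to a group outside $\mathcal R$,
and let $W_{\rm ex}$ consist of the other columns of $W$. \emph{Replay} the procedure as follows.
Answer scans from $s$, reads from $W_{\rm ex}$, and products truthfully. Halt if a hidden column
is requested.

A product $X'u$ is determined by the column lengths of $W$ and by $W'\bar u$, where $\bar u$
consists of the last $n_0$ coordinates of $u$. Orthonormalize $e_1$ and the successive vectors
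$\bar u$, adding further directions where needed to obtain $q+1$ of them. Apply Lemma~\ref{lem:rot} to the
hidden columns, conditionally on $W_{\rm ex}$. For hidden $j$, put $Z_j=Z(O'W_j)$ and
$R_j=R(O'W_j)$, and let $Z=(Z_j)$. The lemma gives the following two statements.
\begin{itemize}
\item[(a)] Under $\Pb_0$, the objects $W_{\rm ex}$, $Z_j$ and $R_j$ are mutually independent.
Each $Z_j$ has the law of $Z(W_j)$, and each $R_j$ is uniform on the sphere.
\item[(b)] Let $S$ be a transversal of a group outside $\mathcal R$. The likelihood ratio of
$(W_{\rm ex},Z)$ under $\Pb_S$ against $\Pb_0$ is $L_S(Z)$. Under $\Pb_S$ and given
$(W_{\rm ex},Z)$, the $R_j$ with $j\notin S$ are independent and uniform, and are independent of
$(R_j)_{j\in S}$. Each $R_j$ with $j\in S$ is also uniform.
\end{itemize}
The last assertion holds because rotating the last $D$ coordinates of all columns preserves both the
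law and $Z$.

\emph{Step 2: product structure.}
The data $(W_{\rm ex},Z)$ determine the replay and the matrix $O$. Given these data, each hidden
column $X_j$ is therefore a function of $R_j$. By induction along the run, the true run has record
$\pi$ exactly when two conditions hold.

First, the replay finishes, reads from exactly the groups in $\mathcal R$, and leaves only zeros
unused in $s$. This condition depends only on $(W_{\rm ex},Z)$. Second, for each block and each scan, the
columns of the block carry the register from its recorded value before the block to its recorded
value after it. For a given block, this condition involves only the $R_j$ in that block.

Given $(W_{\rm ex},Z)$, the event that the record is $\pi$ is thus a product set over the blocks.
Let $\alpha=\alpha(\pi,W_{\rm ex},Z)$ be its probability when the $R_j$ are independent and uniform.
If $\alpha>0$, define $\varphi_j$ and $I_j$ for this event as in (F5), and let $I^{(l)}$ be the sum
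of the $I_j$ over group $l$.

Let $S$ be a transversal of a group $l\notin\mathcal R$. It has exactly one index in each block.
By (b) and the product structure,
\begin{align*}
\Pb_S(\text{record}=\pi\mid W_{\rm ex},Z)
&=\alpha\,\E_S\Big[\prod_{j\in S}\varphi_j(R_j)\Bigm|W_{\rm ex},Z\Big]\\
&\ge\alpha\Big(1-\sum_{j\in S}\sqrt{I_j}\Big)_+
\ge\alpha\Big(1-\sqrt{TI^{(l)}}\Big)_+ .
\end{align*}
The first inequality uses $\prod\varphi_j\ge1-\sum(1-\varphi_j)_+$, the uniform marginals in (b),
and (F5). It does not require the $R_j$, $j\in S$, to be independent.

\emph{Step 3: averaging.}
For a function $F$ of $(\pi,W_{\rm ex},Z)$, define $\E_*F=\sum_\pi\E_0[\alpha F]$. This is
expectation under a probability measure, because $\E_0\alpha=\Pb_0(\text{record}=\pi)$ by (a).
For $l\notin\mathcal R$, let $L^{(l)}$ be the average of $L_S(Z)$ over the transversals of group
$l$, and let $\Delta_l=(1-L^{(l)})_+$.

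Multiply the bound of Step 2 by $L_S(Z)$ and integrate under $\Pb_0$. Then sum over the records
with $l\notin\mathcal R$, and average over $S$ and $l$. This gives
\begin{align}
\Pb(\text{the chosen group is not read})
&\ge\frac1Q\,\E_*\sum_{l\notin\mathcal R}L^{(l)}\Big(1-\sqrt{TI^{(l)}}\Big)_+\notag\\
&\ge1-\frac{2M}Q-\frac1Q\,\E_*\sum_{l\notin\mathcal R}\Delta_l
-\frac1Q\,\E_*\sum_{l\notin\mathcal R}\sqrt{TI^{(l)}} .\label{avg}
\end{align}

For fixed $\pi$, the $\Delta_l$ are independent under $\Pb_0$, lie in $[0,1]$, and have mean at most
$\epsilon_p$. Use Jensen's inequality, $\alpha\le1$, and $e^x\le1+2x$ on $[0,1]$ to get
\[
\E_*\sum_{l\notin\mathcal R}\Delta_l
\le\log\sum_\pi\E_0\exp\Big(\sum_{l\notin\mathcal R}\Delta_l\Big)\le B+2Q\epsilon_p .
\]
Similarly, by (F5),
\[
\E_*\sum_{l\notin\mathcal R}I^{(l)}\le\E_*\log(1/\alpha)\le\log\E_*(1/\alpha)\le B .
\]
By \eqref{avg} and the Cauchy--Schwarz inequality, the chosen group is read with probability at most
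\[
\frac{2M+B}{Q}+2\epsilon_p+\sqrt{\frac{TB}{Q}} .
\]
This tends to zero by \eqref{small} and Lemma~\ref{lem:group}, which proves Theorem~\ref{lower}. \qed

\subsection*{Proof of Theorem \ref{snapthm}}

We first prove a deterministic statement.

\begin{lemma}\label{lem:snap}
Assume (A1), $\|\xi\|_\infty\le z_1$ and $\|\xi_{\Ad}\|_\infty\le z_2$. Let $C>0$, $\gamma\in(0,1)$
and $\lambda_*>0$ satisfy
\begin{equation}\label{cond}
\frac{cC}\gamma+\frac{z_1}{\lambda_*}\le1,\qquad
1+\frac{cC}\gamma+\frac{z_2}{\lambda_*}\le C .
\end{equation}
Then all active sets of SNAP lie in $\Ad$, and $\|\hat\beta-\bd\|_\infty\le C\lambda_*/\gamma$.
\end{lemma}

\begin{proof}
The second condition gives $\lambda+z_2\le(1-c)C\lambda$ for all $\lambda\ge\lambda_*$. Consider an update
at such a $\lambda$, from an iterate with $\supp(\beta)\subseteq\Ad$ and
$\|\bd-\beta\|_\infty\le C\lambda/\gamma$. By (F1), $\|E(\bd-\beta)\|_\infty\le cC\lambda/\gamma$.
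By \eqref{ident} and the first condition, $A\subseteq\Ad$. In particular $G_{AA}$ is invertible.

Let $h=\bd-\beta^+$. For $j\in\Ad\setminus A$, \eqref{ident} gives
\[
|h_j|=|\bd_j|\le\lambda+cC\lambda/\gamma+z_2\le C\lambda .
\]
For $j\in A$, \eqref{update} gives $|h_j+(Eh)_j+\xi_j|=\lambda-\bar\lambda$. If $\|h\|_\infty$ is
attained on $A$, it follows that
\begin{equation}\label{onA}
\|h\|_\infty\le\frac{\lambda-\bar\lambda+z_2}{1-c}\le C\lambda .
\end{equation}
In either case $\|h\|_\infty\le C\lambda$. So the hypothesis holds again for a further update at
$\lambda$ or at $\gamma\lambda$.

To start the induction, note that $\lambda_0\ge(1-c)\|\bd\|_\infty-z_2$. Hence
$\|\bd\|_\infty\le C\max(\lambda_0,\lambda_*)$. This also settles the case $\lambda_0<\lambda_*$.
In the other case $\lambda_N<\lambda_*/\gamma$, and the lemma follows.
\end{proof}

By (F2), with high probability we may take $z_1=\lu$ and $z_2=\lambda_{\rm s}=o(\lu)$. Consider the values
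\[
\gamma=1,\qquad C=\frac1{1-c},\qquad \ell=\frac{1-c}{1-2c}.
\]
They satisfy $cC/\gamma+1/\ell=1$, $1+cC/\gamma=C$ and $C\ell/\gamma=1/(1-2c)<a$. Increase $\ell$
slightly, then increase $C$ slightly, and then decrease $\gamma$ slightly. We obtain
\[
cC/\gamma+1/\ell<1,\qquad 1+cC/\gamma<C,\qquad C\ell/\gamma<a .
\]
So \eqref{cond} holds for large $p$, and Lemma~\ref{lem:snap} gives \eqref{sup} and the claim on
the active sets. The bound on the number of knots follows from
$\lambda_0\le(1+c)\|\bd\|_\infty+\lu$.

Under (A2), these conclusions imply $\sgn(\hat\beta)=\sgn(\bd)$. The last active set is then $\Ad$,
and \eqref{onA} gives the remaining bound. \qed

\subsection*{Proof of Theorem \ref{many}}

Each probabilistic assertion below holds with high probability. The noise vectors
$\eta^{(1)}=\eta+\delta g$ and $\eta^{(2)}=\eta-g/\delta$ are jointly normal and uncorrelated, hence
independent. Let $\xi^{(1)}=X'\eta^{(1)}$. By (F2) and Markov's inequality,
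\begin{equation}\label{noise}
\|\xi^{(1)}\|_\infty\le(1+\varepsilon)\lu,\qquad
\|\xi^{(1)}_{\Ad}\|_\infty\le\lambda_{\rm s}+\varepsilon\lu,\qquad
\|\xi^{(1)}_{\Ad}\|_2=o(\sqrt T\lu),
\end{equation}
and the same bounds hold for $\xi$. Since $a\ge1+5\varepsilon$, it follows that
\begin{equation}\label{thr}
\sgn H_\tau(\bd+\xi^{(1)}+w)=\sgn H_\tau(\bd+\xi+w)=\sgn(\bd)
\quad\text{whenever }\|w\|_\infty\le\varepsilon\lu .
\end{equation}

\emph{The initial estimate.}
In Step 2 of the algorithm take $\gamma=c+1/2$ and $\lambda_*=2\lu/(1-2c/\gamma)$. Lemma~\ref{lem:snap} applies with
$C=2$ and $z_1=z_2=2\lu$. So $h=\bd-\tilde\beta$ is supported on $\Ad$, and
$\|h\|_\infty\le C_0\lu$ with $C_0=4/(\gamma-2c)$. In particular $\|h\|_1\le\Lambda$ and
$\|Xh\|_2^2\le2\Lambda^2/T$. The assumptions on $T$ and $q$ give $k=o(T)$.

\emph{A good candidate.}
Let $f$ be the average of $k$ independent vectors, each equal to $\Lambda\sgn(h_j)e_j$ with
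probability $|h_j|/\Lambda$ and to $0$ with the remaining probability. Then $\E f=h$ and
\[
\E\|Xf\|_2^2\le\|Xh\|_2^2+\Lambda^2/k\le3\Lambda^2/k .
\]
Each entry of $Ef$ is an average of $k$ independent terms bounded by $\Lambda\nu\le C_0\lu$. By the
inequalities of Hoeffding and Markov, some realization $f_0$ satisfies
\[
\|E(f_0-h)\|_\infty\le C_0\lu\sqrt{2\log(8p)/k},\qquad \|Xf_0\|_2^2\le6\Lambda^2/k .
\]
The choice of $f_0$ does not involve $\Gamma$. So (F3) gives
\[
\|(\hat G-G)f_0\|_\infty=O\big(\|Xf_0\|_2\sqrt{\log(p)/q}\big)
=O\big(C_0\lu\sqrt{T^2\log(p)/(kq)}\big),
\]
with absolute implied constants. Put $\varepsilon'=\varepsilon\sqrt{1-2c}$. For $C_1$ large enough,
$w=Eh-(\hat G-I)f_0$ satisfies $\|w\|_\infty\le\varepsilon'\lu$.

By \eqref{ident}, $\beta(f_0)=H_\tau(\bd+\xi^{(1)}+w)$. By \eqref{thr} its support is $\Ad$, and by
\eqref{noise},
\begin{equation}\label{good}
\|\beta(f_0)-\bd\|_2\le(\varepsilon'+o(1))\sqrt T\lu .
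\end{equation}
In particular $\beta(f_0)$ is kept in Step 4.

\emph{Selection.}
For a kept vector $\beta$ put $v=\beta-\tilde\beta$. Then $\|v\|_0\le2T$,
$\|Xv\|_2^2=O(T\lu^2)$, and
\[
V(\beta)=\|X(\beta-\bd)\|_2^2-\|Xh\|_2^2+v'(\hat G-G)v-2(Xv)'\eta^{(2)} .
\]
Apply (F4) to each of the at most $p^{2T}$ subspaces spanned by at most $2T$ columns of $X$. This gives
\[
|v'(\hat G-G)v|=O\big(\sqrt{T\log(p)/q}\big)\|Xv\|_2^2=o(T\lu^2)
\]
for all kept vectors. There are at most $(2p+1)^k$ of them, and they are independent of $\eta^{(2)}$.
So (F2) gives
\[
\max|(Xv)'\eta^{(2)}|=O\big(\sqrt T\lu\sqrt{k\log p}\big)=o(T\lu^2).
\]
Now $V(\check\beta)\le V(\beta(f_0))$, together with (F1) and \eqref{good}, yields
\[
(1-2c)\|\check\beta-\bd\|_2^2\le\big((1+c)\varepsilon'^2+o(1)\big)T\lu^2 .
\]

\emph{The last step.}
The vector $\check\beta-\bd$ has at most $2T$ nonzero entries. Hence, for large $p$,
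\[
\|E(\bd-\check\beta)\|_\infty\le\nu\sqrt{2T}\,\|\check\beta-\bd\|_2
\le\big(c\sqrt{2(1+c)}+o(1)\big)\varepsilon\lu\le\varepsilon\lu .
\]
By \eqref{ident} and \eqref{thr}, $\sgn(\hat\beta)=\sgn(\bd)$.

Step 3 uses $q$ products, Steps 5 and 6 use one each, and Step 6 reads at most $T$ columns. If
$\hat G=G$, the terms containing $\hat G-G$ vanish. Then $k=\lceil C_1\log p\rceil$ suffices, and there
are $p^{O(\log p)}$ candidates. \qed

\subsection*{Proof of Corollary \ref{cor}}

We halt any procedure that exhausts its budget. When $\|\bd\|_\infty\le p\lu$, SNAP with $K=1$ uses
$O(\log p)$ products and at most $T$ reads with high probability. So Theorem~\ref{snapthm} gives
$a^*(q)\le1/(1-2c)$ for $q\gg\log p$. Since $\lambda_{\rm s}=o(\lu)$, Theorem~\ref{many}, applied with
$\lfloor q/2\rfloor$ in place of $q$, gives $a^*(q)\le1$ for $q\gg T\log p$. Neither algorithm needs scans.

For $q\ll T\log p$, apply Theorem~\ref{lower} with $\kappa=\rho=0$ and $M\ge T$. Take $\hat A$ to be
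the estimated support, or the empty set if that support has more than $T$ elements. This gives
$a^*(q)\ge1/(1-2c)$.

It remains to recall why $a^*(q)\ge1$ for every $q$. Fix $a<1$ and any $X$ with $T\nu\le c$. Let
$\Pb^j$ be the law of $y$ for $\bd=a\lu e_j$, and $\Pb^0$ its law for $\bd=0$. Under $\Pb^j$, the
logarithm of $d\Pb^j/d\Pb^0$ is $N(a^2\log p,\,2a^2\log p)$. So this ratio is at most
$p^{(1+a^2)/2}$ with high probability. For any estimator $\hat\jmath$ of $j$, it follows that
\[
\frac1p\sum_j\Pb^j(\hat\jmath=j)\le o(1)+p^{(a^2-1)/2}\sum_j\Pb^0(\hat\jmath=j)\to0 .
\]
This proves the corollary. \qed

\end{document}
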